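# A SHORT PROOF OF THE ESTIMATES FOR THE SUPREMUM OF SQUARE-GAUSSIAN PROCESSES ON NONCOMPACT SETS

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** Kozachenko and Fedoryanich estimated the weighted supremum of a separable square-Gaussian process on a countable union of compact sets, under summability and entropy conditions. We derive their estimate from one pathwise convexity inequality, without first treating the compact case and without the Hölder inequality. The infinite product in their bound is replaced by the supremum of its factors. We also give a short proof of their bounds for the correlogram of a stationary Gaussian process, under their logarithmic condition on the spectral density and for a lag interval of length at least one.

*2020 Mathematics Subject Classification.* Primary 60G17; Secondary 60G15, 62M10.

*Key words and phrases.* Square-Gaussian processes, metric entropy, convexity, correlograms.

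## 1. Introduction

Entropy bounds for suprema of stochastic processes go back to Dudley [1]. Kozachenko and Oleshko [2] studied the square-Gaussian case, and the general method is presented by Buldygin and Kozachenko [3]. Kozachenko and Fedoryanich [4] passed to noncompact parameter sets. Their main result [4, Theorems 2.3 and 2.4] bounds the exponential moments and the tail of a weighted supremum. It is applied to correlograms in [4, Theorems 3.1 and 3.2].

The known method of proof has two stages. On a compact set, one bounds the supremum by a sum of maxima over scales and separates these by the Hölder inequality with infinitely many exponents. One then bounds the supremum over the whole space by the sum of the suprema over compact pieces and applies the Hölder inequality a second time. The compact estimate is quoted without proof in [4]. Dozzi, Kozachenko, Mishura, and Ralchenko [5, Theorems 2.1 and 2.4] write out both stages for Gaussian processes.

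In this paper both stages are replaced by one application of the convexity of $e^v-1$. It bounds the exponential of the supremum, on almost every path, by a series whose expectation is estimated term by term. For the correlogram, one variance inequality replaces the moment calculations of [4, Lemmas 3.1 and 3.2]. No result on suprema of processes is assumed. The constants of [4] are quoted in the form in which the proofs there derive them.

Several ingredients are borrowed. We keep the classical chains of nets, with the geometric weights used in [3, 5]. Controlling a path by a single average of a convex function of its increments is an idea of Garsia, Rodemich, and Rumsey [6]; see also Bednorz [7]. Van de Geer and Lederer [8] chain along a tree and shift each level by a function of its cardinality. What is added here is an arrangement of these ideas that treats all scales and all pieces at once and loses nothing in the constants.

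## 2. Estimates for the weighted supremum of a square-Gaussian process on a separable metric space

For a random variable $\zeta$ we write $\|\zeta\|=(\mathsf E\zeta^2)^{1/2}$.

**Definition 2.1** ([3, 4]). Let $\Xi$ be a family of centered jointly Gaussian random variables. The space $SG_\Xi(\Omega)$ is the mean square closure of the linear space of variables $\xi^TA\xi-\mathsf E\,\xi^TA\xi$, where $\xi$ is a finite vector with entries in $\Xi$ and $A$ is a symmetric matrix. A process with values in $SG_\Xi(\Omega)$ is called square-Gaussian.

Put
$$R(s)=(1-s)^{-1/2}e^{-s/2},\qquad |s|<1.$$
The following lemma is known [3]. We include the proof for completeness.

**Lemma 2.1.** *If $\eta\in SG_\Xi(\Omega)$ and $\|\eta\|\le1/\sqrt2$, then $\mathsf Ee^{s|\eta|}\le2R(s)$ for $0\le s<1$.*

*Proof.* By approximation and the Fatou lemma, it suffices to consider a finite quadratic form. After diagonalization, $\eta=\frac12\sum_i\lambda_i(g_i^2-1)$ with independent standard Gaussian $g_i$ and $\sum_i\lambda_i^2=2\|\eta\|^2\le1$. Since $\ln R(s)=\sum_{j\ge2}s^j/(2j)$,
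$$\ln\mathsf Ee^{\pm s\eta}=\sum_i\ln R(\pm s\lambda_i)\le\sum_i\lambda_i^2\ln R(s)\le\ln R(s).$$
Now use $e^{s|\eta|}\le e^{s\eta}+e^{-s\eta}$. $\square$

Let $\mathbf T=\bigcup_{k\ge1}B_k$ be a separable metric space, $X$ a separable square-Gaussian process on $\mathbf T$, and $c$ a positive continuous function on $\mathbf T$. Put
$$S=\sup_{t\in\mathbf T}|c(t)X(t)|,\qquad\gamma_k=\sup_{t\in B_k}c(t),$$
and fix positive numbers $z_k\ge\sup_{t\in B_k}\|X(t)\|$.

We regard $X(B_k)=\{X(t):t\in B_k\}$ as a subset of $L_2(\Omega)$. An $\varepsilon$-net of $X(B_k)$ is a subset of $X(B_k)$ that lies within distance $\varepsilon$ of each of its points. Let $M_k(\varepsilon)$ be the smallest size of such a net.

**Theorem 2.1.** *Let $0<p<1$, and let the number $d$ satisfy*
$$\sup_k\gamma_kz_k\le d\le\sum_k\gamma_kz_k<\infty.\tag{1}$$
*Put $w_k=\gamma_kz_k/d$ and $W=\sum_kw_k$, and assume that*
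$$H=\sup_k\,w_k\int_0^1\ln M_k(pz_kv)\,dv<\infty.$$
*Then, for $0<u<(1-p)/(d\sqrt2)$ and $x>0$,*
$$\mathsf Ee^{uS}\le2R\Big(\frac{ud\sqrt2}{1-p}\Big)\,We^H,\tag{2}$$
$$\mathsf P\{S>x\}\le2\exp\Big\{-\frac{x(1-p)}{d\sqrt2}\Big\}\Big(1+\frac{\sqrt2\,x(1-p)}{d}\Big)^{1/2}\,We^H.\tag{3}$$

*Proof.* Put $s=ud\sqrt2/(1-p)$, $\varphi(v)=e^v-1$, and $w_{kn}=w_k(1-p)p^n$ for $n\ge0$. Let $V_{kn}$ be a $z_kp^{n+1}$-net of $X(B_k)$ of size $M_{kn}=M_k(z_kp^{n+1})$, and let $V_{k,-1}=\{0\}$. Since $M_{kn}\le M_k(pz_kv)$ for $p^{n+1}<v\le p^n$,
$$\sum_nw_{kn}\ln M_{kn}\le H.\tag{4}$$

For each $\zeta\in V_{kn}$ choose a parent $\zeta'\in V_{k,n-1}$ with $\|\zeta-\zeta'\|\le z_kp^n$, and put
$$\eta_{kn}(\zeta)=\frac{\zeta-\zeta'}{\sqrt2\,z_kp^n},\qquad Y=\sum_{k\ge1}\sum_{n\ge0}\frac{w_{kn}}{M_{kn}}\sum_{\zeta\in V_{kn}}\varphi\big(s|\eta_{kn}(\zeta)|\big).$$
All terms of $Y$ are nonnegative, and Lemma 2.1 gives $\mathsf EY\le W(2R(s)-1)$.

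Take $\zeta\in V_{kj}$ and follow its parents down to $0$. This gives $u\gamma_k\zeta=\sum_{n=0}^jw_{kn}\,s\eta_n$, where each $\eta_n$ is one of the variables $\eta_{kn}(\cdot)$. The weights $w_{kn}$ in this sum add up to at most $w_k\le1$, and $\varphi$ is increasing and convex with $\varphi(0)=0$. Hence, by (4),
$$\varphi\big(u\gamma_k|\zeta|-H\big)\le\sum_{n=0}^jw_{kn}\,\varphi\big(s|\eta_n|-\ln M_{kn}\big)\le\sum_{n=0}^j\frac{w_{kn}}{M_{kn}}\,\varphi\big(s|\eta_n|\big)\le Y.\tag{5}$$
The middle step is the inequality $e^v/M-1\le(e^v-1)/M$ for $M\ge1$.

Each $X(t)$, $t\in B_k$, is a mean square limit of net points, and hence an almost sure limit of a subsequence of them. So $\varphi(u|c(t)X(t)|-H)\le Y$ almost surely for each $t\in\mathbf T$. Since $X$ is separable and $c$ is continuous,
$$e^{uS}\le e^H(1+Y)\quad\text{almost surely}.$$
Taking expectations and using $W\ge1$, we obtain (2).

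Finally, put $y=x(1-p)/(d\sqrt2)$ and choose $u$ so that $s=2y/(1+2y)$. Then $R(s)e^{-ux}=R(s)e^{-sy}=(1+2y)^{1/2}e^{-y}$, and the Markov inequality gives (3). $\square$

The main result of [4] is a special case. To state it, suppose that the sets $B_k$ are compact and that
$$\|X(t)-X(t')\|\le\sigma_k(h)\quad\text{whenever }t,t'\in B_k,\ \operatorname{dist}(t,t')<h,$$
where $\sigma_k$ is continuous and increasing, with $\sigma_k(0+)=0$ and inverse $\sigma_k^{(-1)}$. Let $N_k(\varepsilon)$ be the covering number of the metric space $B_k$ by closed balls of radius $\varepsilon$, and put
$$t_{0k}=\sigma_k\Big(\inf_{t\in B_k}\sup_{t'\in B_k}\operatorname{dist}(t,t')\Big),\qquad z_{0k}=\max\Big\{t_{0k},\ \sup_{t\in B_k}\|X(t)\|\Big\}.$$
Let $r\ge0$ increase to infinity on $[1,\infty)$, with $r(e^v)$ convex for $v\ge0$. Put
$$F_k=r^{(-1)}\Big(\frac1{pt_{0k}}\int_0^{pt_{0k}}r\big(N_k(\sigma_k^{(-1)}(v))\big)\,dv\Big).$$

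**Theorem 2.2** ([4, Theorems 2.3 and 2.4]). *Let $0<p<1$. If*
$$d=\sum_k\gamma_kz_{0k}<\infty\qquad\text{and}\qquad\Phi(p)=\prod_kF_k^{\gamma_kz_{0k}/d}<\infty,$$
*then (2) and (3) hold with $\Phi(p)$ in place of $We^H$.*

*Proof.* Take $z_k=z_{0k}$ in Theorem 2.1, so that $W=1$. Since $z_k\ge t_{0k}$, we have $M_k(pz_kv)\le N_k(\sigma_k^{(-1)}(pt_{0k}v))$. The Jensen inequality for $r(e^v)$ therefore gives $\int_0^1\ln M_k(pz_kv)\,dv\le\ln F_k$. As every $F_k\ge1$,
$$e^H\le\sup_kF_k^{w_k}\le\Phi(p).\qquad\square$$

**Remark 2.1.** The product need not converge: it is enough that its factors be bounded. One may also take $d=\sup_k\gamma_kz_k$ in Theorem 2.1. This gives faster decay in $x$, with a larger constant $We^H$.

## 3. Estimates for the deviation of the correlogram of a stationary Gaussian process

Let $\xi(t)$, $t\ge0$, be a nonzero real centered stationary Gaussian process with correlation function $\rho(\tau)=\int_{\mathbb R}e^{i\lambda\tau}f(\lambda)\,d\lambda$. Consider a separable version of
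$$X(T,\tau)=\frac1T\int_0^T\xi(t+\tau)\xi(t)\,dt-\rho(\tau),\qquad T>0,\quad a\le\tau\le b,$$
where $a\ge0$ and $b-a\ge1$. (In [4] it is assumed that $b-a>1$.) The process $X$ is square-Gaussian, because the Riemann sums of the integral converge in mean square.

Throughout this section we assume, as in [4], that
$$f\in L_2(\mathbb R)\qquad\text{and}\qquad\int_{\mathbb R}f^2(\lambda)\ln^{2\alpha}(1+|\lambda|)\,d\lambda<\infty\quad\text{for some }\alpha>2.$$
We denote the norm of $L_q(\mathbb R)$ by $\|\cdot\|_q$ and put
$$C=\sqrt{b-a},\qquad\ell(v)=\ln^\alpha(e^\alpha+v),\qquad\tilde f=\int_{\mathbb R}f^2(\lambda)\,\ell^2(C|\lambda|/2)\,d\lambda<\infty.$$

**Lemma 3.1.** *If $T,T',h>0$ and $|\tau-\tau'|\le h$, then*
$$\|X(T,\tau)\|^2\le\frac{2\|\rho\|_2^2}{T},\qquad\|X(T,\tau)-X(T',\tau)\|^2\le2\|\rho\|_2^2\,\Big|\frac1T-\frac1{T'}\Big|,\tag{6}$$
$$\|X(T,\tau)-X(T,\tau')\|^2\le\frac{16\pi\|f\|_2\,\tilde f^{1/2}}{T\,\ell(C/h)}.\tag{7}$$

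Estimates of the type (7), and the bound for the sine used below, appear in [4]; see also [3, Chapter 6] for correlograms.

*Proof.* Let $\zeta(t)=\sum_j\mu_j\xi(t+\tau_j)$ be a finite real linear combination of shifts of $\xi$, and put $\psi(\lambda)=\sum_j\mu_je^{i\lambda\tau_j}$. By the Isserlis formula, the covariance function of $\xi(t)\zeta(t)$ is
$$K(t-s)=\mathsf E\xi(t)\xi(s)\;\mathsf E\zeta(t)\zeta(s)+\mathsf E\xi(t)\zeta(s)\;\mathsf E\zeta(t)\xi(s).$$
The four factors are the Fourier transforms of $f$, $f|\psi|^2$, $f\bar\psi$, and $f\psi$. The Cauchy–Schwarz inequality and the Plancherel identity give
$$\|K\|_1\le2\pi\big(\|f\|_2\|f\psi^2\|_2+\|f\psi\|_2^2\big)\le4\pi\|f\|_2\|f\psi^2\|_2.$$
Let $g$ be a real step function with bounded support in $[0,\infty)$. Since $2|g(t)g(s)|\le g^2(t)+g^2(s)$,
$$\operatorname{Var}\int g(t)\xi(t)\zeta(t)\,dt=\iint g(t)g(s)K(t-s)\,dt\,ds\le4\pi\|g\|_2^2\,\|f\|_2\,\|f\psi^2\|_2.\tag{8}$$

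Put $g_T=T^{-1}\mathbf 1_{[0,T]}$. Then $\|g_T\|_2^2=1/T$ and $\|g_T-g_{T'}\|_2^2=|1/T-1/T'|$. Since $\|\rho\|_2^2=2\pi\|f\|_2^2$, inequality (8) with $\zeta(t)=\xi(t+\tau)$ gives (6).

For (7), take $g=g_T$ and $\zeta(t)=\xi(t+\tau)-\xi(t+\tau')$. The function $\ell$ increases and $\ell(v)/v$ decreases, because $0<v\ell'(v)/\ell(v)<1$ for $v>0$. Hence
$$|\psi(\lambda)|^2=4\sin^2\frac{\lambda(\tau-\tau')}2\le4\min\Big\{1,\frac{C|\lambda|/2}{C/h}\Big\}\le\frac{4\,\ell(C|\lambda|/2)}{\ell(C/h)},$$
and (8) gives (7). $\square$

Fix any number $\tilde P\ge\alpha$ and put
$$\kappa=\max\big\{2\|\rho\|_2^2,\ 8\pi\|f\|_2\tilde f^{1/2}\tilde P^{-\alpha}\big\}^{1/2},\qquad G(y)=2e\sqrt{2y}\,\exp\Big\{-y+\frac{2\tilde P}{1-2/\alpha}\,y^{2/\alpha}\Big\}.$$

**Theorem 3.1.** *Let $0<T_1<T_2<\cdots$ tend to infinity, and let $c$ be positive and continuous on $[T_1,\infty)$. Put $\gamma_k=\max_{[T_k,T_{k+1}]}c$. Suppose that $z_k\ge\kappa T_k^{-1/2}$ and that $d$ satisfies (1), and put $W=d^{-1}\sum_k\gamma_kz_k$. Then, for $x>d\sqrt2$,*
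$$\mathsf P\Big\{\sup_{T\ge T_1,\ a\le\tau\le b}|c(T)X(T,\tau)|>x\Big\}\le W\sqrt{b-a}\;G\Big(\frac{x}{d\sqrt2}\Big).$$

*Proof.* Put $y=x/(d\sqrt2)$ and $\theta=2/\alpha$. If $1<y\le4$, then $G(y)>1$ because $2\tilde P>4$, and there is nothing to prove. For $y>4$ we apply Theorem 2.1 with $B_k=[T_k,T_{k+1}]\times[a,b]$ and $p=1/y$. By (6), $\|X\|\le z_k$ on $B_k$.

Let $0<\varepsilon<1$ and $L=\tilde P(2/\varepsilon)^\theta$. On $B_k$ the variable $T_k/T$ ranges over an interval of length less than one. Cut this interval into $\lceil8/\varepsilon^2\rceil\le9/\varepsilon^2$ equal parts, and cut $[a,b]$ into $\lceil Ce^L/2\rceil\le Ce^L$ equal parts. Passing to the nearest midpoints moves $T_k/T$ by at most $\varepsilon^2/16$ and $\tau$ by at most $Ce^{-L}$. By Lemma 3.1 and the inequality $\ell(e^L)\ge L^\alpha$, it moves $X$ in $L_2(\Omega)$ by at most
$$\frac{\varepsilon z_k}4+\sqrt2\,z_k\Big(\frac{\tilde P}L\Big)^{\alpha/2}=\Big(\frac14+\frac1{\sqrt2}\Big)\varepsilon z_k<\varepsilon z_k.$$
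Thus $\ln M_k(\varepsilon z_k)\le\ln(9C/\varepsilon^2)+\tilde P(2/\varepsilon)^\theta$ for every $k$. Put $\varepsilon=v/y$ and integrate over $0<v<1$. Since $w_k\le1$,
$$H\le\ln C+\ln(9e^2y^2)+\frac{2^\theta\tilde Py^\theta}{1-\theta}.$$
For $y>4$ we have $\ln(9e^2y^2)\le2e\ln y\le\alpha y^\theta\le\tilde Py^\theta$, where the second step uses $e^v\ge ev$. Also $2^\theta\le1+\theta$. Therefore
$$H\le\ln C+\frac{2\tilde Py^\theta}{1-\theta}.$$
By (3), the probability is at most $2e^{1-y}(2y-1)^{1/2}We^H\le WC\,G(y)$. $\square$

**Remark 3.1.** This contains [4, Theorem 3.1]. In that theorem $\Delta_k=T_{k+1}-T_k>b-a>1$, and
$$\tilde P=\sup_k\ln\Big(e^\alpha+\frac{2C}{\Delta_k}\Big),\qquad z_{0k}^2=\frac1{T_k}\max\Big\{(1+\sqrt2)\|\rho\|_2^2,\ \frac{C_2}{\ell(2C/\Delta_k)}\Big\},$$
where $C_2$ is a sum of nonnegative terms, one of which is $8\pi\|f\|_2\tilde f^{1/2}$. Hence $z_{0k}\ge\kappa T_k^{-1/2}$.

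The hypothesis there is $\sum_k\gamma_kz_{0k}\ln\Delta_k<\infty$, which implies $d=\sum_k\gamma_kz_{0k}<\infty$. The bound asserted there is $\Phi_5\,G(x/(d\sqrt2))$, where
$$\Phi_5=\exp\Big\{\frac1d\sum_k\gamma_kz_{0k}\ln\Delta_k\Big\}\ge\inf_k\Delta_k\ge b-a.$$
With $z_k=z_{0k}$ and the same $d$ we have $W=1$, so Theorem 3.1 gives the smaller factor $\sqrt{b-a}$.

**Theorem 3.2.** *Let $1<\beta\le m/2$, $C_0\ge\kappa$, and $d=C_0e^{1/2}\sum_{k\ge1}(m+k+1)^{-\beta}$. Then, for $x>d\sqrt2$,*
$$\mathsf P\Big\{\sup_{T\ge e^m,\ a\le\tau\le b}\frac{T^{1/2}}{(\ln T)^\beta}\,|X(T,\tau)|>x\Big\}\le\sqrt{e(b-a)}\;G\Big(\frac x{d\sqrt2}\Big).\tag{9}$$

*Proof.* Take $T_k=e^{m+k-1}$ and $z_k=C_0T_k^{-1/2}$. The weight $T^{1/2}(\ln T)^{-\beta}$ increases for $T\ge e^m$, so
$$\gamma_kz_k=C_0e^{1/2}(m+k)^{-\beta},\qquad d=\sum_{k\ge2}\gamma_kz_k.$$
Since $\beta\le m/2$, we have $\gamma_kz_k\le e^{1/2}\gamma_{k+1}z_{k+1}$. Thus $W\le e^{1/2}$ and $\sup_k\gamma_kz_k=\gamma_1z_1=(W-1)d\le d$. Now apply Theorem 3.1. $\square$

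**Remark 3.2.** This contains [4, Theorem 3.2], where
$$2<\beta<m/2,\qquad\tilde P=\ln\Big(e^\alpha+\frac{2C}{e^m(e-1)}\Big),$$
and a constant $D$ stands in place of $\sqrt{e(b-a)}$. The constants there come from the partition $T_k=e^{m+k}$. The constant $C_0$ is determined by $d=\sum_k\gamma_kz_{0k}$, so $C_0\ge\kappa$ by the inequality $z_{0k}\ge\kappa T_k^{-1/2}$. The constant $D$ is an upper bound for $\Phi_5$, so
$$D\ge\inf_k\Delta_k\ge\max\{e,\,b-a\}\ge\sqrt{e(b-a)}.$$

## 4. Concluding remarks

The estimate on a noncompact set rests on inequality (5), whose right-hand side does not depend on the point or on the piece containing it. This is why the suprema over the pieces never have to be estimated separately or combined. For the correlogram, the use of the variable $1/T$ makes the entropy bound the same for all pieces, which allows $\beta>1$ in place of $\beta>2$.

As in [4], these bounds yield a test for a hypothetical correlation function satisfying the assumptions of Section 3. The hypothesis is rejected if the supremum in (9), taken over the observed values of $T$, exceeds a threshold $x>d\sqrt2$. The error of the first kind is at most the right-hand side of (9).
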